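\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[noend,ruled,linesnumbered]{algorithm2e}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PD}{\textsc{Probe-and-Drain}}
\newcommand{\IT}{\textsc{Idle Tracking}}
\newcommand{\SSaw}{\textsc{Staggered Sawtooth}}

\begin{document}
\title{The Price of Unbounded Contention in\\ Multiple-Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A batch of $k$ nodes can deliver their messages over a shared channel in
$O(k)$ steps without knowing any bound on $k$. We study how much time is lost
because $k$ is unknown, and we show that the answer depends sharply on what
the nodes hear. Consider first fair protocols, in which all nodes use one
transmission probability computed from the channel feedback alone. If $k$ is
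known, their optimal expected time is $ek-\Theta(\log k)$. We prove that not
knowing $k$ adds $\Theta(\sqrt k)$ steps without collision detection, and
$\Theta(\log k)$ steps with it. The upper bounds hold for every $k\ge2$, and
the lower bounds hold on average over every range $K<k<2K$ with $K$ large.
If nodes hear only their own acknowledgements, the price is linear. There,
$(e+\varepsilon)k$ steps suffice for large known $k$, but every protocol that
does not know $k$, fair or not, needs $(3-o(1))k$ expected steps for
infinitely many $k$. We also give a protocol for this setting that finishes
in $6.5k$ steps with high probability.
\end{abstract}

\section{Introduction}

When many users need a resource that serves one of them at a time, the right
rate of attempts depends on how many users there are. Usually this number,
$k$, is not known. Contention resolution is called \emph{unbounded} when not
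even an upper bound on $k$ is available.

Fern\'andez Anta, Mosteiro and Mu\~noz~\cite{FMM} studied this problem for a
batch of nodes on a channel without collision detection. Their protocol
\textsc{One-fail Adaptive} listens to the channel and finishes within about
$7.44k$ steps. Their protocol \textsc{Exp Back-on/Back-off} does not listen
and finishes within about $14.9k$ steps. Both bounds hold with high
probability.\footnote{That is, with probability $1-O(k^{-c})$ for a constant
$c>0$.} They compare these ratios with $e$, the best ratio possible when all
nodes use the same transmission probability.

The ratio $e$ is easy to attain when $k$ is known. So the question behind
their comparison is how much of the remaining time is really the cost of not
knowing $k$. We call this cost the \emph{price of unbounded contention}. In
this paper we find its order of growth for both kinds of protocol. For
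listening protocols with a common transmission probability it is
$\Theta(\sqrt k)$, and collision detection would lower it to
$\Theta(\log k)$. For protocols that do not listen it is $\Theta(k)$, however
the transmissions of a node are correlated over time.

\paragraph{Roadmap}
Section~\ref{sec:prelim} gives the model, related work and results.
Sections~\ref{sec:pd} and~\ref{sec:it} present the listening protocols, and
Section~\ref{sec:fairlb} proves the matching lower bounds.
Sections~\ref{sec:saw} and~\ref{sec:acklb} give the upper and lower bounds
without listening. Section~\ref{sec:concl} lists open problems. The lemmata
for the listening protocols are proved in the Appendix.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{The Model:}
There are $k$ identical nodes without labels, each holding one message. They
start together, and time is divided into steps. A step is \emph{idle}, a
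\emph{success} or a \emph{collision} according to whether zero, one, or
several nodes transmit. In a success, the sender is acknowledged and leaves.
Nodes that have not left are \emph{active}. We consider three kinds of
feedback.
\begin{itemize}
\item \emph{With collision detection}, all nodes learn which of the three
outcomes occurred.
\item \emph{Without collision detection}, they learn only whether the step
was a success.
\item \emph{Without listening}, a node learns only of its own success.
\end{itemize}
A protocol is \emph{fair} if, in each step, all active nodes transmit
independently with the same probability, and this probability is a function
of the previous feedback. In particular, the contents of messages are not
used. \textsc{One-fail Adaptive} is fair.

A protocol without listening is a distribution over \emph{schedules}, that
is, sets of steps. Each node draws a schedule independently and follows it
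until it succeeds. We place no restriction on the distribution.

Our lower bounds also allow a shared random string, independent of $k$. Our
protocols do not use one.

\paragraph{The Problem:}
\emph{Static $k$-selection} is solved at the step $T_k$ in which the last
message is delivered. Unless stated otherwise, a single protocol must work
for all $k$.

\paragraph{Related Work:}
The sawtooth technique of Greenberg and Leiserson~\cite{GL} solves the
problem in $O(k)$ steps without listening, whereas monotone back-off needs
superlinear time~\cite{BFHKL}. The explicit constants quoted above are
from~\cite{FMM}.

Fair protocols have mostly been studied for stochastic arrivals, where their
capacity is $1/e$. With collision detection this is attained by adjusting the
probability after each step~\cite{HvL}; see~\cite{CJP} for adversarial
arrivals. Our protocol \IT{} uses an update of this type. Foss, Hajek and
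Turlikov~\cite{FHT} attain every rate below $1/e$ without collision
detection, by mixing two transmission probabilities. The leading constant $e$
in our bounds is therefore to be expected, and our contribution for fair
protocols is the tight second term. With collision detection, splitting
protocols, which are not fair, achieve a ratio below $e$~\cite{CS}.

For adversarial arrivals, constant throughput is possible without collision
detection~\cite{BKKP}. Without listening, and with adversarial starting times
and local clocks, not knowing $k$ costs an unbounded
factor~\cite{DKS,Cai}. Those lower bounds use later arrivals to block earlier
ones, so they do not apply to a batch. We know of no previous lower bound
separating known from unknown $k$ for the completion time of a batch.

Two ideas come from other areas. Broder and Rusmevichientong~\cite{BR} showed
that regret in dynamic pricing grows as a square root or as a logarithm,
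depending on whether an optimal action can be uninformative. The same
mechanism drives our results for fair protocols, and our proof uses a
discrete form of the van Trees inequality~\cite{GiL}. \SSaw{} adapts the
random offset used in doubling strategies~\cite{CK}.

\paragraph{Our Results:}
Let $\OPT(k)$ be the least expected time of a fair protocol that knows $k$.
It equals $ek-\frac e2\ln k+O(1)$, as recalled below. Our bounds on the
expected time are as follows.
\begin{center}\small
\begin{tabular}{|l|l|l|l|}\hline
Feedback & Protocols & $k$ known & $k$ unknown\\ \hline\hline
Collision detection & fair & $\OPT(k)$ & $\OPT(k)+\Theta(\log k)$\\ \hline
No collision detection & fair & $\OPT(k)$ & $\OPT(k)+\Theta(\sqrt k)$\\ \hline
No listening & all & at most $(e+\varepsilon)k$ & from $(3-o(1))k$ to $6.5k$\\ \hline
\end{tabular}
\end{center}
The upper bounds hold for all big enough $k$. A protocol can be tuned to any
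one value of $k$, so lower bounds must involve many values. The first two
hold on average over $K<k<2K$, for every big enough $K$. The third holds for
infinitely many $k$.

\paragraph{Notation and Basic Facts:}
The letters $c$ and $C$ denote positive constants that may change from line
to line. Suppose that $m$ active nodes transmit with probability $p$. The
\emph{load} of the step is $L=mp$, and its success probability is
$s(m,p)=mp(1-p)^{m-1}$. This is largest at $p=1/m$, where it equals
$s_m=(1-1/m)^{m-1}$, with $s_1=1$. The \emph{loss} of the step is
\[
r(m,p)=1-s(m,p)/s_m\in[0,1].
\]
We write $\varphi(L)=Le^{-L}$.

\begin{fact}\label{f:loss}
For $m\ge2$ we have $1/e\le s_m\le1/2$, $s(m,p)\le Le^{1-L}$, and
\[
\tfrac14\min\{1,(L-1)^2\}\le r(m,p)\le\min\{1,(L-1)^2\}.
\]
\end{fact}
\begin{proof}
The bounds on $s_m$ are standard. The ratio
$s(m,p)/s_m=L\bigl(1+\frac{1-L}{m-1}\bigr)^{m-1}$ lies between $L(2-L)$ and
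$Le^{1-L}$. Also $1-Le^{1-L}=(L-1)^2\int_0^1ue^{-u(L-1)}\,du$. For $L\le2$
the integral is at least $1-2/e>1/4$, and for $L\ge2$ the left side is
increasing.\qed
\end{proof}

\begin{fact}[\cite{BH}]\label{f:poi}
The total variation distance between $\mathrm{Binomial}(m,p)$ and
$\mathrm{Poisson}(mp)$ is at most $p$.
\end{fact}

For $0\le j<k$, \emph{stage} $j$ consists of the steps that begin with
exactly $j$ messages delivered. Put $m=k-j$, and let $\rho_j(k)$ be the
expected total loss of the stage. The expected sum of $s(m,p)$ over the stage
is the probability that the stage is completed. Since
$1=s(m,p)/s_m+r(m,p)$,
\begin{equation}\label{eq:stage}
\E[\text{length of stage }j]\le 1/s_m+\rho_j(k),
\end{equation}
with equality if $T_k$ is almost surely finite. Hence
$\OPT(k)=\sum_{m\le k}1/s_m$, attained by always using $p=1/m$. The estimate
above follows from $1/s_m=e-e/(2m)+O(m^{-2})$. For any fair protocol,
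\begin{equation}\label{eq:regret}
R(k):=\E T_k-\OPT(k)=\sum_{j<k}\rho_j(k).
\end{equation}
So the price paid by a fair protocol is its expected total loss.

\section{Probe-and-Drain}
\label{sec:pd}

The success probability is flat near load $1$. Without collision detection,
efficient steps therefore say little about the number of active nodes. \PD{}
(Algorithm~\ref{alg:pd}) measures this number by overloading the channel for
a short time, and then uses the measurement.

A \emph{probe} tests a guess $x$ for about $2\sqrt x$ steps. A \emph{scan}
probes the guesses $2,4,\dots,X$ in turn. A probe that sees enough successes
\emph{accepts}, and is followed by a \emph{drain} of $x$ steps. A
\emph{phase} consists of scans with growing limits $X$, and ends after its
first drain or when no node is left.

\begin{algorithm}[t]
\caption{\PD. A node stops when it succeeds.}\label{alg:pd}
\For{$X=2,4,8,\dots$}{
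 \For{$x=2,4,\dots,X$}{
  for $n=\lceil2\sqrt x\rceil$ steps, transmit with probability $1/x$\;
  $F\leftarrow$ the fraction of these steps that were successes\;
  \If{$F\ge1/10$}{
   $\hat L\leftarrow$ the point of $[3/2,4]$ where $\varphi$ is closest to $F$\;
   $y\leftarrow\hat Lx$\;
   \For{$x$ steps}{
     transmit with probability $1/y$\;
     if the step is a success, $y\leftarrow y-1$\;}
   start a new phase, with $X=2$\;}}}
\end{algorithm}

The intuition is as follows. With $m$ active nodes, the accepting probe
typically has load between $3/2$ and $4$, where $\varphi$ is strictly
decreasing. It costs $O(\sqrt m)$ steps and finds $m$ up to relative error
$O(m^{-1/4})$. Each step of the drain then loses $O(m^{-1/2})$, and the drain
delivers a constant fraction of the messages.

\begin{theorem}\label{t:pd}
\PD{} is fair, needs no collision detection, and has
$\E T_k\le\OPT(k)+O(\sqrt k)$. Moreover, $T_k\le ek+2k^{3/4}$ with
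probability $1-O(k^{-1/4})$.
\end{theorem}
\begin{proof}
Suppose that a phase starts with $m$ active nodes and ends with $m'$. By
Lemma~\ref{l:phase} in the Appendix, its expected loss is $O(\sqrt m)$ and
$\E[m-m']\ge cm$. Since $\sqrt m-\sqrt{m'}\ge(m-m')/(2\sqrt m)$, the expected
loss is at most $C\,\E[\sqrt m-\sqrt{m'}]$. Summing over the phases and
using~\eqref{eq:regret} gives $R(k)\le C\sqrt k$.

Given the past, the length of a stage with $m$ active nodes dominates a
geometric variable with parameter $s_m$. So $T_k$ can be coupled with a sum
$T^*\le T_k$ of independent such variables. This sum has mean
$\OPT(k)\le ek$ and variance $O(k)$. The second claim follows from
Chebyshev's inequality for $T^*$ and Markov's inequality for $T_k-T^*$.\qed
\end{proof}

\section{Idle Tracking}
\label{sec:it}

With collision detection, the frequency of idle steps is informative even at
load $1$, so no overloading is needed. \IT{} (Algorithm~\ref{alg:it}) keeps
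an estimate $x$ of the number of active nodes and corrects it after every
step. The relative correction $\eta$ first shrinks as evidence accumulates,
and grows again when few nodes remain. Its constants are chosen to keep the
proof short.

\begin{algorithm}[t]
\caption{\IT, with $x_0=40000$. A node stops when it succeeds.}\label{alg:it}
for $x=2,4,8,\dots$, transmit in one step with probability $1/x$, stopping
at the first step that is not a collision\;
$x\leftarrow\max\{x,x_0\}$\;
\For{$t=x_0,x_0+1,\dots$}{
 transmit with probability $1/x$\;
 $\eta\leftarrow200(1/t+1/x)$\;
 $\xi\leftarrow1/e-\mathbf 1[\text{the step was idle}]$\;
 $x\leftarrow\max\{x_0,\ xe^{\eta\xi}-\mathbf 1[\text{the step was a success}]\}$\;}
\end{algorithm}

The analysis uses the potential
\[
W=w\psi,\qquad w=\Bigl(\frac1t+\frac1m\Bigr)^{-1},\qquad
\psi=\frac{(m-x)^2}{mx},
\]
where $m$ is the number of active nodes, and $W=0$ when $m=0$.

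\begin{theorem}\label{t:it}
With collision detection, the fair protocol \IT{} has
$\E T_k\le\OPT(k)+O(\log k)$ for all $k\ge2$.
\end{theorem}
\begin{proof}
In line~1, a step of load $L=k/x$ is a collision with probability at most
$L^2$. It is not a collision with probability at most $e^{-L}+Le^{1-L}$.
Summing over powers of two, line~1 takes $O(\log k)$ expected steps and ends
with $\E[k/x+x/k]=O(1)$. It delivers at most one message. As $w\le x_0$ when
the main loop begins, $\E W=O(1)$ at that time.

Lemma~\ref{l:drift} in the Appendix shows that every step of the main loop
satisfies
\[
r(m,1/x)+\E[\Delta W\mid\text{past}]\le C\bigl(1/t+s(m,1/x)/m\bigr).
\]
Let $R_N$ be the expected loss of line~1 and of the first $N$ steps of the
loop. By the argument for~\eqref{eq:stage}, the expected number of these
steps taken before termination is at most $ek+R_N$. The expected sum of
$s(m,1/x)/m$ is at most $\sum_{m\le k}1/m$. Summing the inequality and using
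the concavity of the logarithm,
\[
R_N\le O(\log k)+C\ln(1+ek+R_N).
\]
Since $R_N$ is finite, $R_N=O(\log k)$ uniformly in $N$. Now let
$N\to\infty$.\qed
\end{proof}

\section{Lower Bounds for Fair Protocols}
\label{sec:fairlb}

A protocol with small loss must have a good estimate of $k$. We bound how
fast such an estimate can be acquired. For distributions $f$ and $g$, let
$H^2(f,g)=\sum(\sqrt f-\sqrt g)^2$. Let $h(m,p)$ be this quantity for the
feedback of a single step with probability $p$, with $m$ and with $m+1$
active nodes. The next lemma says that, without collision detection,
information has to be paid for with loss.

\begin{lemma}\label{l:info}
Let $m\ge2$ and $0\le p\le1$. With collision detection, $h(m,p)\le C/m^2$.
Without collision detection,
\[
h(m,p)\le\frac C{m^2}\Bigl(\min\{r(m,p),r(m+1,p)\}+\frac1{m^2}\Bigr).
\]
\end{lemma}
\begin{proof}
Put $s=s(m,p)$, $L=mp$ and $L'=(m+1)p\le 3L/2$. We use
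$(\sqrt a-\sqrt b)^2\le(a-b)^2/\max\{a,b\}$. Since
$s(m+1,p)-s=s(1-L')/m$, the outcome ``success'' contributes at most
$s(1-L')^2/m^2$. This is $O(m^{-2})$ because $s\le Le^{1-L}$.

Without collision detection, the other outcome obeys the same bound, since
$s\le1/2$. If $L\ge2$, both losses are at least $1/4$ and we are done. If
$L<2$, then $L'<3$ and $p<2/m$. Fact~\ref{f:loss} then gives both
$(1-L')^2\le16\,r(m+1,p)$ and
$(1-L')^2\le2(1-L)^2+2p^2\le8\,r(m,p)+8/m^2$.

With collision detection, ``idle'' contributes at most
$(1-p)^mp^2\le L^2e^{-L}/m^2$. The two collision probabilities differ by
$sp$. The larger is at least $(m+1)ps/2$, the probability that exactly two of
$m+1$ nodes transmit. So ``collision'' contributes at most
$2sL/m^2=O(m^{-2})$.\qed
\end{proof}

\begin{theorem}\label{t:fairlb}
There are constants $c,K_0>0$ such that, for every fair protocol and every
integer $K\ge K_0$,
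\[
\frac1K\sum_{K<k<2K}R(k)\ge
\begin{cases}
c\sqrt K&\text{without collision detection,}\\
c\log K&\text{with collision detection.}
\end{cases}
\]
\end{theorem}
\begin{proof}
By averaging, we may fix the shared random string. We may also assume that
all the $R(k)$ in the sum are finite. Draw $k$ from the distribution $\pi$
with $\pi(k)$ proportional to $\min\{k-K,2K-k\}^2$ for $K<k<2K$, and zero
elsewhere. Then
\[
\pi(k)\le C/K,\qquad
\sum_k\bigl(\sqrt{\pi(k)}-\sqrt{\pi(k+1)}\bigr)^2\le C/K^2 .
\]
Let $\bar R$ and $\bar\rho_j$ be the averages of $R(k)$ and $\rho_j(k)$ under
$\pi$. Since $R(k)\ge0$, it suffices to bound $\bar R$ from below. Fix
$0\le j<K/2$. In stages $0,\dots,j$, the number of active nodes lies between
$K/2$ and $2K$.

\emph{Small loss gives a good estimate.}
Let $Y$ be the feedback up to the end of stage $j$. Let $p^*$ be the
probability used in the last step of that stage, which is a function of $Y$.
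Let $\hat k(Y)$ be the point of $[K,2K]$ nearest to $j+1/p^*$, and put
$v=\E(\hat k-k)^2$. With $m=k-j$,
\[
|mp^*-1|\ge|\hat k-k|/(4K).
\]
Indeed, if $1/p^*\le4K$ this follows from $|m-1/p^*|\ge|\hat k-k|$. Otherwise
the left side exceeds $1/2$, while the right side is never above $1/4$.

Now $\E\,r(m,p^*)$ is the expected sum of $s(m,p)r(m,p)$ over the stage, so
it is at most $\bar\rho_j$. By Fact~\ref{f:loss},
\begin{equation}\label{eq:est}
\bar\rho_j\ge v/(64K^2).
\end{equation}

\emph{A good estimate requires information.}
Let $f(k,y)$ be the joint distribution of $k$ and $Y$. Put $g(k,y)=f(k+1,y)$
and $d(k,y)=\hat k(y)-k-1/2$. Then $\sum d\,(g-f)=1$ and
$\sum d^2(f+g)=2v+1/2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:vt}
1\le H^2(f,g)\sum d^2\bigl(\sqrt f+\sqrt g\bigr)^2\le H^2(f,g)\,(4v+1).
\end{equation}

\emph{Information accumulates slowly.}
Reveal first $k$, and then $Y$ one symbol at a time. When only $k$ is
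revealed, the sum defining $H^2$ is at most $C/K^2$. Consider an unfinished
prefix that has masses $a$ and $b$ under $f$ and $g$. Revealing its next
symbol increases the sum by exactly $\sqrt{ab}\,h(m,p)$, where $p$ is the
next probability and $m$ is the number of active nodes under $f$.

This increase vanishes if $ab=0$, and is otherwise at most
$(a+b)h(m,p)/2$. Apply Lemma~\ref{l:info}, using $r(m,p)$ for the term with
$a$ and $r(m+1,p)$ for the term with $b$. Under both $f$ and $g$, the
expected loss in stages $0,\dots,j$ is at most $\bar R$. Their expected
length is at most $e(j+1)+\bar R$ by~\eqref{eq:stage}. As $Y$ is almost
surely finite, summing over prefixes gives
\[
H^2(f,g)\le \frac{CD_j}{K^2},\qquad
D_j=\begin{cases}
1+\bar R&\text{without collision detection,}\\
1+j+\bar R&\text{with collision detection.}
\end{cases}
\]

Together with~\eqref{eq:est} and~\eqref{eq:vt}, this yields
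$\bar\rho_j\ge c/D_j-1/K^2$. Therefore
\[
\bar R\ge\sum_{0\le j<K/2}\frac c{D_j}-\frac1K .
\]
Without collision detection we get $(1+\bar R)^2\ge cK/2$. With collision
detection, either $\bar R\ge\sqrt K$ or the sum is $\Omega(\log K)$.\qed
\end{proof}

\section{Staggered Sawtooth}
\label{sec:saw}

We now turn to protocols that do not listen. In a \emph{window}, each
participating node transmits in one step chosen uniformly at random. A
sawtooth protocol runs through shrinking windows, and then starts again with
a first window twice as long. Its worst case occurs when $k$ is slightly too
large for one of these runs.

\SSaw{} (Algorithm~\ref{alg:saw}) splits the nodes into $64$ groups whose
window sizes have different offsets. For any $k$, only a few groups are near
their worst case.

\begin{algorithm}[t]
\caption{\SSaw. A node stops when it succeeds.}\label{alg:saw}
choose a group $g\in\{0,\dots,63\}$ uniformly at random\;
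\For{round $i=0,1,2,\dots$}{
 \For{$j=0,1,\dots,\lfloor i/64\rfloor$}{
  the next $\lceil2^{i/64-j}\rceil$ steps form a window\;
  if $i\equiv g\pmod{64}$, transmit in one uniformly chosen step of it\;}}
\end{algorithm}

Suppose that $m$ nodes use a window of size $v$. The expected number of
survivors is $m(1-(1-1/v)^{m-1})\le m^2/v$. If $m=O(v)$, it is
$m(1-e^{-m/v})+O(1)$. Changing the choice of one node changes the number of
survivors by at most $2$. So if also $m=O(w)$, the bounded differences
inequality shows that there are at most
\begin{equation}\label{eq:win}
m(1-e^{-m/v})+w^{2/3}
\end{equation}
survivors, except with probability $\exp(-\Omega(w^{1/3}))$. This bound
increases with $m$ and decreases with $v$. The following lemma is a version
of the usual sawtooth analysis.

\begin{lemma}\label{l:win}
Fix $0<q<1$ and $L>0$ with $1-e^{-L}<q$. Suppose that at most $Lw$ nodes use
windows of sizes $\lceil wq^j\rceil$, for $j=0,1,\dots$ as long as
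$wq^j\ge1$. Then all of them succeed with probability $1-O(w^{-1/20})$.
\end{lemma}
\begin{proof}
Let $L_jwq^j$ be the number of nodes entering window $j$, and put
$\theta=(1-e^{-L})/q<1$. For large $w$ and $j=O(\log\log w)$,
bound~\eqref{eq:win} gives inductively $L_j\le L$ and
\[
L_{j+1}\le\min\{\theta L_j,\ L_j^2/q\}+w^{-0.3}.
\]
After $O(1)$ windows, $L_j\le q/4$. From then on,
$2L_{j+1}/q\le(2L_j/q)^2$ as long as $L_j\ge w^{-0.15}$. So $L_j$ falls below
$w^{-0.15}$ within $O(\log\log w)$ windows, and one window later $O(w^{0.7})$
nodes remain.

The next two windows have size $w^{1-o(1)}$. By Markov's inequality, the
first leaves at most $w^{0.46}$ nodes, except with probability
$w^{-0.06+o(1)}$. The second then leaves none, except with probability
$w^{-0.08+o(1)}$.\qed
\end{proof}

If $k$ is known, take $q=1-1/e$ and $w=(1+\varepsilon/3)k$, and repeat the
sequence of windows forever. The sequence has length at most $ew+O(\log k)$.
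This recovers the familiar bound of $(e+\varepsilon)k$ steps for big enough
$k$, both in expectation and with high probability.

\begin{theorem}\label{t:saw}
Without listening, \SSaw{} finishes within $6.49k$ steps outside an event $B$
with $\Pr(B)=O(k^{-1/20})$ and $\E[T_k\mathbf 1_B]=o(k)$. In particular,
$\E T_k\le6.5k$ for big enough $k$.
\end{theorem}
\begin{proof}
Except with probability $e^{-\Omega(k)}$, every group has at most
$n=1.001k/64$ nodes. Let $i_0$ be the least $i$ with $0.9\cdot2^{i/64}\ge n$.
Each group has one round $i$ with $i_0\le i\le i_0+63$. Fix a group, and put
$w=2^{i/64}$ for its round.

The group starts with at most $0.9w$ nodes. Before round $i$, it uses the
first window of round $i-128$ and the first two windows of round $i-64$.
These have sizes at least $w/4$, $w/2$ and $w/4$, in that order. We have
\begin{gather*}
0.9(1-e^{-3.6})<0.876,\qquad 0.876(1-e^{-1.752})<0.725,\\
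0.725(1-e^{-2.9})<0.69 .
\end{gather*}
Its other windows can only remove nodes. So by~\eqref{eq:win}, at most
$0.69w$ nodes enter round $i$. As $0.69<\ln2$, Lemma~\ref{l:win} applies with
$q=1/2$. Hence all groups finish by round $i_0+63$, outside an event $B$ of
probability $O(k^{-1/20})$.

Apart from $O(\log^2k)$ steps due to rounding, these rounds take at most
\[
\sum_{i\le i_0+63}2\cdot2^{i/64}\le\frac{4\cdot2^{i_0/64}}{2^{1/64}-1}
\le\frac{4\cdot2^{1/64}\cdot1.001}{0.9\ln2}\,k<6.489k
\]
steps.

Finally, the first round with $2^{i/64}\ge2k$ is reached within $O(k)$ steps.
From then on, by Lemma~\ref{l:win}, each block of $64$ rounds finishes with
probability $1-O(k^{-1/20})$, whatever happened before. The $b$th block takes
$O(2^bk)$ steps. Thus $\E[T_k\mathbf 1_B]=O(k)\Pr(B)$ for big enough $k$.\qed
\end{proof}

\section{A Lower Bound Without Listening}
\label{sec:acklb}

We show that the ratio $e$ cannot be approached without knowing $k$. The idea
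is to add the nodes one at a time. A new node can succeed only in a step that
would have been idle without it. If there are $\iota k$ such steps, two new
nodes pick the same one with probability at least about $1/(\iota k)$. By
symmetry, each new node then creates at least about $1/\iota$ collisions.
Successes, idle steps and collisions should thus total at least
$(1+\iota+1/\iota)k\ge3k$.

\begin{lemma}\label{l:mono}
Consider two executions with the same schedules. If the active nodes of the
first form a subset of those of the second before a step, then they do so
after it.
\end{lemma}
\begin{proof}
Suppose that a node is active in both executions and succeeds in the second.
It also transmits in the first. Every transmitter of the first execution
transmits in the second, so the node succeeds in the first as well.\qed
\end{proof}

\begin{theorem}\label{t:acklb}
Every protocol without listening satisfies
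$\limsup_{k\to\infty}\E T_k/k\ge3$. Moreover, there is no $\beta<3$ for which
$\Pr(T_k\le\beta k)\to1$.
\end{theorem}
\begin{proof}
Draw schedules for nodes $1,2,\dots$ once and for all. For a finite set $S$
of nodes, let $Z_t(S)$ be the set of transmitters in step $t$ when exactly
the nodes of $S$ take part. By Lemma~\ref{l:mono},
\begin{equation}\label{eq:mono}
S\subseteq S'\quad\Longrightarrow\quad Z_t(S)\subseteq Z_t(S').
\end{equation}
Let \emph{run $k$} be the execution on $[k]=\{1,\dots,k\}$. Then $T_k$ is
nondecreasing in $k$, and a collision in run $k$ is also a collision in run
$k+1$. Let $a_k$ be the expected number of collisions in run $k$.

Round the completion time up to a square, $U_k=\lceil\sqrt{T_k}\rceil^2$.
Suppose that the first claim is false. Then there are $1\le\beta<3$ and
$k_0\ge1$ such that $\E U_k\le\beta k$ for all $k\ge k_0$. In particular
$a_k=O(k)$.

The rounding ensures that $U_k$ seldom changes. Put
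$\varepsilon_k=\Pr(U_k>U_{k-1})$. Since $\sqrt{U_k}$ is a nondecreasing
integer, $\sum_{2\le k\le K}\varepsilon_k\le\E\sqrt{U_K}=O(\sqrt K)$. Hence
\begin{equation}\label{eq:eps}
\sum_k\varepsilon_k/k<\infty .
\end{equation}

Fix $k>k_0$. Let $\ell_t$ be the probability that $Z_t([k])=\{k\}$,
conditioned on the shared string and the schedules of nodes $1,\dots,k-1$.
By~\eqref{eq:mono}, $\ell_t=0$ unless step $t$ is idle in run $k-1$. Let $I$
be the set of idle steps of run $k-1$ among the first $U_{k-1}$ steps. If
node $k$ succeeds after step $U_{k-1}$, then $U_k>U_{k-1}$. Therefore
\begin{equation}\label{eq:idle}
\E\sum_{t\in I}\ell_t\ge1-\varepsilon_k,\qquad
\E|I|=\E U_{k-1}-(k-1)-a_{k-1}\le(\beta-1)k-a_{k-1}.
\end{equation}

A success of run $k$ becomes a collision in run $k+1$ if node $k+1$ transmits
in that step. Using in turn the symmetry of nodes $1,\dots,k$,
property~\eqref{eq:mono}, and the conditional independence of nodes $k$ and
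$k+1$, we obtain
\begin{align*}
a_{k+1}-a_k
&\ge k\sum_t\Pr\bigl(Z_t([k])=\{k\},\ k+1\in Z_t([k+1])\bigr)\\
&\ge k\sum_t\Pr\bigl(Z_t([k])=\{k\},\ Z_t([k-1]\cup\{k+1\})=\{k+1\}\bigr)\\
&=k\,\E\sum_t\ell_t^2 .
\end{align*}
For $t\in I$ use $k\ell_t^2\ge2\ell_t-1/k$. With~\eqref{eq:idle}, this gives
\[
a_{k+1}-a_k-\frac{a_{k-1}}k\ge3-\beta-2\varepsilon_k .
\]

Divide by $k$ and sum over $k_0<k\le K$. By~\eqref{eq:eps}, the right side is
$(3-\beta)\ln K-O(1)$. On the left, the boundary terms are $O(1)$, and every
other $a_k$ has coefficient
\[
\frac1{k-1}-\frac1k-\frac1{(k+1)^2}=O(k^{-3}).
\]
As $a_k=O(k)$, the left side stays bounded when $K\to\infty$. This
contradiction proves the first claim.

For the second claim, suppose that $\Pr(T_k\le\beta k)\to1$ with $\beta<3$.
Choose $N$ with $\beta N/(N-1)<3$. Run \SSaw{} in every $N$th step, and the
given protocol in the other steps. Let $T'_k$ be the time that \SSaw{} would
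take alone. By Lemma~\ref{l:mono}, the combined protocol takes at most
$\min\{\frac N{N-1}T_k,\ NT'_k\}$ steps. By Theorem~\ref{t:saw},
$\E[T'_k\mathbf 1_{\{T_k>\beta k\}}]=o(k)$. So its expected time is at most
$\frac{\beta N}{N-1}k+o(k)$, contradicting the first claim.\qed
\end{proof}

\section{Conclusions and Open Problems}
\label{sec:concl}

For fair protocols, not knowing the number of contenders costs
$\Theta(\log k)$ steps with collision detection and $\Theta(\sqrt k)$ steps
without it. For protocols that do not listen, it raises the leading constant.

We have not determined that constant, which lies between $3$ and $6.5$. Nor
have we determined the constants in front of $\sqrt k$ and $\log k$.
Theorem~\ref{t:fairlb} does not cover protocols that use the private history
of a node or the contents of messages. For stochastic arrivals,
Lemma~\ref{l:info} suggests that fair protocols without collision detection
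suffer larger delays as the rate approaches $1/e$. It would be interesting to
find the exact order of these delays.

\appendix
\section*{Appendix}
\section{Lemmata of the analysis of Probe-and-Drain}

The \emph{load} of a probe with guess $x$ is $L=m/x$, where $m$ is the number
of active nodes when it starts. Call the probe \emph{faulty} if
$|F-\varphi(L)|>0.01$. If the last node leaves during a probe, we complete
the probe with idle steps of zero loss.

\begin{lemma}\label{l:probe}
Given any past, a probe with guess $x$ has
$\E(F-\varphi(L))^2=O(x^{-1/2})$, and it is faulty with probability at most
$Ce^{-c\sqrt x}$.
\end{lemma}
\begin{proof}
At most $n=\lceil2\sqrt x\rceil$ nodes leave during the probe, and $\varphi$
is $1$-Lipschitz. By Fact~\ref{f:poi}, the conditional success probability of
each step is within $(n+1)/x=O(x^{-1/2})$ of $\varphi(L)$. The difference
between $F$ and the average of these probabilities is an average of $n$
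martingale differences, each bounded by $1$. Its variance is at most $1/n$,
and Azuma's inequality gives the tail bound.\qed
\end{proof}

\begin{lemma}\label{l:scan}
Given any past, the expected loss of a scan with limit $X$, including the
drain that may end it, is $O(\sqrt X)$.
\end{lemma}
\begin{proof}
The probes take $O(\sqrt X)$ steps in total. It suffices to show, for each
guess $x$, that a drain after that guess contributes $O(\sqrt x)$ to the
expected loss. Such a drain loses at most $x$, so we may assume that $x$
exceeds a large constant. Let $L$ be the load of the probe.

If $L<0.09$ or $L>4$, then $\varphi(L)<0.09$, and the probe accepts only if
it is faulty. If $0.09\le L<3/2$, then the preceding probe had load in
$[2L,2L+O(x^{-1/2})]\subseteq[0.18,3.4]$, where $\varphi>0.11$. That probe
did not accept, so it was faulty. By Lemma~\ref{l:probe}, these cases
contribute at most $Cxe^{-c\sqrt x}=O(1)$.

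Now let $3/2\le L\le4$. On this interval $|\varphi'|$ is bounded below, so
$|\hat L-L|\le C|F-\varphi(L)|$. During the drain, $y\ge x/2$, and the number
$m'$ of active nodes is at least $x/2-n\ge2$. The difference $y-m'$ remains
equal to $(\hat L-L)x+Fn$. By Fact~\ref{f:loss}, each step loses at most
\[
(y-m')^2/y^2\le8(\hat L-L)^2+8n^2/x^2 .
\]
By Lemma~\ref{l:probe}, the $x$ steps contribute $O(\sqrt x)$ in
expectation.\qed
\end{proof}

\begin{lemma}\label{l:phase}
A phase that starts with $m\ge1$ active nodes has expected loss
$O(\sqrt m)$, and delivers at least $cm$ messages in expectation.
\end{lemma}
\begin{proof}
Let $m_0$ be a large constant. For $\mu\ge m_0$, let $x(\mu)$ be the power of
two with $1.6<\mu/x(\mu)\le3.2$.

\emph{Loss.}
Consider a scan that starts with $\mu$ active nodes, where $1\le\mu\le X$.

Suppose first that $\mu\ge m_0$. The probes before $x(\mu)$ take
$O(\sqrt\mu)$ steps. If none of them accepts, the probe with guess $x(\mu)$
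has load in $[3/2,3.2]$, and it accepts unless it is faulty. So the scan ends
the phase with probability at least $1/2$.

Suppose next that $\mu<m_0$. Unless the scan delivers a message earlier, it
reaches a probe with load in $[1/2,1]$. This probe has at least three steps,
and until the first success each succeeds with probability at least $1/4$. So
the scan delivers a message with probability at least $1/2$.

The phase ends after at most $m_0$ of these favourable outcomes. Hence the
number $N$ of its scans with $X\ge m$ is dominated by a sum of $m_0$
independent geometric variables with parameter $1/2$, and
$\E\,2^{N/2}=O(1)$. By Lemma~\ref{l:scan}, the expected loss of the phase is
at most
\[
C\,\E\sum_{\text{scans}}\sqrt X\le C\sqrt m\;\E\,2^{N/2}=O(\sqrt m).
\]

\emph{Deliveries.}
Every phase delivers a message, which settles the case $m<m_0$. Let
$m\ge m_0$, and consider the probes of the phase up to the first one with
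guess $x(m)$. There are $O(\log^2m)$ of them, and they take $O(\sqrt m)$
steps. So at least $m/2$ nodes remain active throughout, and all their loads
are at least $3/2$.

A step with guess $x\le\sqrt m$ has load at least $\sqrt m/2$, and succeeds
with probability $e^{-\Omega(\sqrt m)}$. A probe with a larger guess is
faulty with probability $e^{-\Omega(m^{1/4})}$. With probability at least
$1/2$, neither event ever occurs among these probes. Then one of them accepts
with load in $[3/2,4]$, and its guess satisfies $x\ge m/8$.

During the drain that follows, $y$ lies in $[x/2,4x]$ and the number of
active nodes lies in $[x/4,4x]$. By Fact~\ref{f:poi}, each of its $x$ steps
succeeds with probability at least $c$.\qed
\end{proof}

\section{Lemma of the analysis of Idle Tracking}

\begin{lemma}\label{l:drift}
Every step of the main loop of \IT{} that starts with $m\ge1$ active nodes
satisfies
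\[
r(m,1/x)+\E[\Delta W\mid\text{past}]\le C\bigl(1/t+s(m,1/x)/m\bigr).
\]
\end{lemma}
\begin{proof}
Write $r=r(m,1/x)$, $s=s(m,1/x)$ and $L=m/x$. Note that $\eta\le0.01$ and
$|\xi|\le1$.

If both $m$ and $x$ are at most $2x_0$, then $W$ is bounded before and after
the step, while $s/m\ge c$. The claim then holds for a large enough $C$.
Otherwise, taking the maximum with $x_0$ either has no effect or moves $x$
towards the number of active nodes. This cannot increase $\psi$, so we ignore
it.

\emph{The correction.}
Let $\tilde\psi$ be the value of $\psi$ after $x$ is multiplied by
$e^{\eta\xi}$. Since $\psi=L+1/L-2=2\cosh(\ln L)-2$, Taylor's theorem gives
\[
\tilde\psi\le\psi-\eta\xi(L-1/L)+\eta^2(\psi+2).
\]
As $|L-1/L|=\sqrt{\psi^2+4\psi}$, this implies
$\tilde\psi\le3(\psi+\eta^2)$.

By Fact~\ref{f:poi}, $\E\xi$ is within $1/x\le\eta$ of $e^{-1}-e^{-L}$. Also
\[
(L-1/L)(e^{-1}-e^{-L})\ge\psi/e,
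\]
because $(e^{-1}-e^{-L})/(L-1)\ge e^{-1}/\max\{1,L\}$ for $L\ne1$. Hence
\[
\E\tilde\psi\le(1-\eta/e)\psi+2\eta^2(\psi+2).
\]

\emph{A success.}
A success lowers both $m$ and the estimate by $1$. If $m=1$, the potential
becomes zero. If $m\ge2$, then $\tilde\psi$ is multiplied by at most
$(1+2/m)(1+2/x)\le1+2/m+4/x$. Since $s\le\min\{1,m/x\}$, this adds at most
$(6/x)\cdot3(\psi+\eta^2)\le0.09\,\eta(\psi+\eta^2)$ in expectation. So the
new value $\psi'$ satisfies
\[
\E\psi'\le(1-\eta/4)\psi+5\eta^2 .
\]

\emph{The weight.}
In one step, $w$ grows by a factor of at most $1+1/t\le1+\eta/200$. Therefore
\[
\E\Delta W\le-\frac{w\eta\psi}5+6w\eta^2
\le-\frac{w\eta\psi}{10}+6w\eta^2\,\mathbf 1[\psi<1].
\]
The product $w\eta$ lies between $200\min\{1,L\}$ and $200\max\{1,L\}$. Thus
\[
\frac{w\eta\psi}{10}\ge\frac{20(L-1)^2}{\max\{1,L\}}
\ge10\min\{1,(L-1)^2\}\ge r .
\]
The last inequality follows from Fact~\ref{f:loss} if $m\ge2$, and from
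$L\le1/x_0$ if $m=1$.

Finally, if $\psi<1$, then $1/3<L<3$. In that case $w\eta^2=O(1/t+1/m)$, and
$s\ge c$ by Fact~\ref{f:poi}. The claim follows.\qed
\end{proof}

\end{document}
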